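\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrG}{\mathcal{G}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\setC}{\mathsf{C}}
\newcommand{\close}{\hfill{\footnotesize$\Diamond$}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Exact conditions on the schedules of\\ Tikhonov regularized exterior penalty dynamics}
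\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty dynamics with a Tikhonov term are designed to follow the central path, the curve of solutions of the penalized and regularized problems. We determine exactly when they inherit its strong convergence. For constrained monotone variational inequalities in Hilbert space, we give a condition on the step size, the Tikhonov parameter and the penalty parameter that is necessary and sufficient for this to happen on every problem. No error bound is assumed. The condition lets the penalty rise in steps of arbitrary height, but it severely limits steady growth. If it fails, a trajectory can be unbounded although the central path converges. We also determine how much regularization is needed when the growth of the penalty is unrestricted. Convergence is then inherited in the mean if and only if the Tikhonov parameter is at least of order $\tau^{-1/2}$ for optimization problems, and at least of order $1/\log\tau$ for general monotone problems, where $\tau$ is the accumulated step size.
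\end{abstract}

\section{INTRODUCTION}
In a real Hilbert space $\scrH$, consider the constrained variational inequality
\begin{equation}\label{eq:P}\tag{P}
0\in\partial h(x)+\opD(x)+\mathsf{N}_{\setC}(x),\qquad \setC=\zer(\opB),
\end{equation}
where $h$ is convex and $\opD,\opB:\scrH\to\scrH$ are monotone and Lipschitz continuous. This model covers jointly convex Nash games, saddle point problems with coupling constraints, and simple bilevel optimization. The regularized exterior penalty approach replaces \eqref{eq:P} by the strongly monotone inclusions
\[
0\in\Phi_t(x):=\partial h(x)+V_t(x),\qquad V_t:=\opD+\eps(t)\Id+\beta(t)\opB,
\]
with $\eps(t)\downarrow0$ and $\beta(t)\uparrow\infty$. Their solutions $\bar x(t)$ form the \emph{central path}. Staudigl and Qu \cite{SQ} proposed to follow this path with a continuous-time form of Tseng's method \cite{Tseng},
\begin{equation}\label{eq:dyn}
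\left\{\begin{aligned}
p(t)&=(\Id+\lambda(t)\partial h)^{-1}\big(x(t)-\lambda(t)V_t(x(t))\big),\\
\dot x(t)&=p(t)-x(t)+\lambda(t)\big[V_t(x(t))-V_t(p(t))\big].
\end{aligned}\right.
\end{equation}
The success of this method rests on two questions. The first is static: does the central path converge, and to which point? The answer depends on the problem.

\begin{example}[The limit of the central path]
Let $\scrH=\R^2$, $h=0$, $\opD(x)=(x_2-1,-x_1)$ and $\opB(x)=(x_1,0)$. Every point of $\setC=\{0\}\times\R$ solves \eqref{eq:P}, and $\bar x=(\eps,1)/(1+\eps^2+\eps\beta)$. The path tends to the least norm solution if $\eps\beta\to\infty$, and to $(0,1)$ if $\eps\beta\to0$. Thus the convergence to the least norm solution asserted in \cite{SQ} needs additional hypotheses. Such hypotheses are given in \cite[Proposition 4]{PQS}. \close
\end{example}

The second question is dynamic, and it is the subject of this paper: how may $\eps$ and $\beta$ move together without the trajectory losing the path? Call a schedule $(\lambda,\eps,\beta)$ \emph{safe} if, for every problem whose central path converges in norm, every trajectory of \eqref{eq:dyn} converges in norm to the same point. Define the \emph{activity} of the penalty on an interval by
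\begin{equation}\label{eq:act}
\act(a,b):=\int_a^b\min\Big\{\frac{\beta(t)}{\beta(a)}-1,\;1-\frac{\beta(t)}{\beta(b)}\Big\}\,\lambda(t)\,dt .
\end{equation}
Our first main result (Theorem \ref{th:safe}) is that a schedule is safe if and only if the following holds.
\begin{itemize}
\item[(S)] There is $N$ such that every interval $[a,b]$ with $\int_a^b\lambda\eps\,dt\le1$ can be cut into at most $N$ intervals of activity at most $1$.
\end{itemize}
For $\eps\asymp t^{-r}$, $\beta\asymp t^{q}$ and $\lambda\asymp1/\beta$ given by powers of $t$, this reads $2r+q\le1$, while the conditions of \cite{SQ} require $r+q\le1/3$. Condition (S) contains no bound on $\dot\eps$. It also puts no bound on the size of $\beta$, provided that $\beta$ is raised in separated steps.

Our second main result (Theorem \ref{th:mean}) treats penalties of unrestricted growth, for which we ask for convergence in the mean. Let $\tau=\int_0^t\lambda$. If $\opD$ is a gradient, the exact requirement is $\liminf\eps\sqrt\tau>0$. For general monotone $\opD$ it is $\liminf\eps\log\tau>0$, and this is necessary already for affine data. Under such a guarantee, lowering the regularization to a level $\eps$ takes time of order $\eps^{-2}$ in optimization, and time exponential in $1/\eps$ for equilibrium problems.

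The necessity statements use infinite-dimensional problems. We do not determine the corresponding conditions in a fixed finite dimension.

\subsection{Related Literature}
Following a slowly moving regularized solution is the principle of iterative regularization \cite{BP}. Attouch and Cominetti \cite{AC} developed it for gradient flows, assuming that the path is slowly parametrized or has finite length. Without a penalty such assumptions can be removed. Cominetti, Peypouquet and Sorin \cite{CPS} showed that a monotone, nonintegrable Tikhonov parameter suffices for maximally monotone flows, and \cite{BGMS} treats splitting dynamics. For systems with both parameters, the closest works are \cite{SQ} and its extension \cite{PQS}, which give sufficient conditions by estimating the speed of the path. An inertial algorithm is studied in \cite{QPS}. A different line of work \cite{ACz,BC} imposes an integrability condition linking $\beta$ to the growth of the penalty away from $\setC$. We know of no earlier necessary and sufficient condition for the transfer of convergence from the path to the trajectories.

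Our proofs do not estimate the speed of the path. They compare the trajectory with a convex combination of past and future points of the path, weighted so that the uncontrolled terms cancel. The logarithm comes from the discrete Hilbert transform. The related triangular truncation is used by Feischl \cite{Fei} to bound the increments of nested Galerkin solutions of nonsymmetric problems; see \cite{Gan,FN} for further results on that static question. One of our counterexamples uses the classical screw line of fractional Brownian motion \cite{vNS}.

\section{PRELIMINARIES}
\subsection{Notation}
Convergence in $\scrH$ always means convergence in norm. We write $s^\pm=\max\{\pm s,0\}$, and $\hat p=(p,1)\in\scrH\times\R$ for $p\in\scrH$. The letter $C$ denotes constants that do not depend on time. A number $\varrho\in(0,1)$ is fixed, and the following assumptions hold throughout.

\begin{assumption}\label{ass:data}
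The function $h$ is proper, convex and lower semicontinuous. The operators $\opD$ and $\opB$ are monotone and $1$-Lipschitz, and $\setC\cap\dom h\neq\emptyset$. \close
\end{assumption}

\begin{assumption}\label{ass:schedule}
The functions $\lambda,\eps,\beta:[0,\infty)\to(0,\infty)$ are continuous, and $\eps,\beta$ are continuously differentiable. The function $\eps$ is nonincreasing with limit $0$, and $\beta$ is nondecreasing with limit $\infty$. Moreover $\int_0^\infty\lambda=\infty$ and $\lambda(1+\eps+\beta)\le1-\varrho$. \close
\end{assumption}

Other Lipschitz constants reduce to this case by rescaling the data and the schedule.

From now on we use $\tau=\int_0^t\lambda$ as the time variable. Since $\lambda$ is positive and bounded, a schedule may be prescribed in either variable. Primes and integrals refer to $\tau$, so the factor $\lambda$ disappears from \eqref{eq:act} and from (S). We often write the time as a subscript, as in $\eps_\tau$, $\beta_\tau$, $\bar x_\tau$.

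\begin{fact}\label{fact:act}
The activity is continuous, monotone under inclusion and superadditive. It satisfies $\act(a,b)\le b-a$, and $\act(a,b)\to\infty$ as $b\to\infty$. Moreover:
\begin{itemize}
\item[(i)] An interval that cannot be cut into at most $N$ intervals of activity at most $1$ contains $N$ consecutive intervals of activity $1$.
\item[(ii)] An interval containing $N$ nonoverlapping intervals of activity greater than $1$ cannot be cut in this way.
\end{itemize}
\end{fact}

Indeed, the integrand in \eqref{eq:act} lies in $[0,1]$ and increases with the interval. As $b\to\infty$ it increases to $\min\{\beta/\beta_a-1,1\}$, which is not integrable. For (i), cut off initial pieces of activity $1$ as long as the remainder has activity greater than $1$. For (ii), $N-1$ cuts miss the interior of one of the $N$ intervals.

\subsection{Properties of the central path}
With each time $\sigma$ we associate $g_\sigma=\opD(\bar x_\sigma)+\eps_\sigma\bar x_\sigma$ and two vectors of $\scrH\times\R$,
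\[
G_\sigma=\big(g_\sigma,\,-h(\bar x_\sigma)-\inner{g_\sigma,\bar x_\sigma}\big),\qquad
Q_\sigma=\big(\bar x_\sigma,\,-\norm{\bar x_\sigma}^2\big).
\]
We also put
\[
L_\sigma(p):=h(p)-h(\bar x_\sigma)+\inner{g_\sigma,p-\bar x_\sigma}=h(p)+\inner{G_\sigma,\hat p}.
\]
The next inequality tests the operator at one time against the path at any other time.

\begin{lemma}\label{lem:anchor}
For all $\sigma,\tau\ge0$ and $\xi\in\Phi_\tau(p)$,
\begin{equation}\label{eq:anchor}
\inner{\xi,p-\bar x_\sigma}\ge\eps_\tau\norm{p-\bar x_\sigma}^2
+\Big(1-\frac{\beta_\tau}{\beta_\sigma}\Big)L_\sigma(p)+(\eps_\tau-\eps_\sigma)\inner{Q_\sigma,\hat p}.
\end{equation}
\end{lemma}
\begin{proof}
Write $u=\bar x_\sigma$, so that $\inner{Q_\sigma,\hat p}=\inner{u,p-u}$. Convexity of $h$ and monotonicity of $\opD$ and $\opB$ give
\begin{align*}
\inner{\xi,p-u}&\ge h(p)-h(u)+\inner{\opD(u)+\eps_\tau p+\beta_\tau\opB(u),p-u}\\
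&=\eps_\tau\norm{p-u}^2+L_\sigma(p)+(\eps_\tau-\eps_\sigma)\inner{u,p-u}+\beta_\tau\inner{\opB(u),p-u}.
\end{align*}
Since $-g_\sigma-\beta_\sigma\opB(u)\in\partial h(u)$, we have
\begin{equation}\label{eq:sub}
\beta_\sigma\inner{\opB(u),v-u}\ge-L_\sigma(v)\qquad\text{for all }v\in\dom h.
\end{equation}
Taking $v=p$ proves the claim.
\end{proof}

The following proposition is proved in the Appendix.

\begin{proposition}\label{prop:limit}
If $\bar x_\sigma\to x^*$, then $G_\sigma$ and $Q_\sigma$ have limits $G_\infty$ and $Q_\infty$ in $\scrH\times\R$. Consequently \eqref{eq:anchor} also holds for $\sigma=\infty$, with $\bar x_\infty=x^*$, $\eps_\infty=0$, $\beta_\infty=\infty$ and $L_\infty(p)=h(p)+\inner{G_\infty,\hat p}$.
\end{proposition}

For a convergent path we set
\[
\omega(\tau):=\sup_{\sigma\ge\tau}\big(\norm{G_\sigma-G_\infty}+\norm{Q_\sigma-Q_\infty}+\eps_\sigma\big).
\]
This function is positive, tends to zero, and bounds $\norm{\bar x_\sigma-x^*}$ for $\sigma\ge\tau$.

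\section{Penalty dynamics and their schedules}
\subsection{Existence of solutions and energy estimates}
The vector field in \eqref{eq:dyn} is continuous in time and globally Lipschitz in $x$. Hence there is a unique global trajectory through each initial point. In the time $\tau$ it satisfies
\[
x'=-\xi,\qquad \xi:=\frac{x-p}{\lambda}-V_\tau(x)+V_\tau(p)\in\Phi_\tau(p).
\]
Since $V_\tau$ is $(1+\eps+\beta)$-Lipschitz, Assumption \ref{ass:schedule} gives $\inner{\xi,x-p}\ge(\varrho/\lambda)\norm{x-p}^2\ge\varrho(1+\eps)\norm{x-p}^2$. Therefore, for every absolutely continuous curve $z$ and $e=\norm{x-z}$, almost everywhere
\begin{equation}\label{eq:energy}
\tfrac12(e^2)'\le-\inner{\xi,p-z}-\varrho(1+\eps)\norm{x-p}^2+\norm{z'}\,e .
\end{equation}

Suppose that $\bar x_\tau\to x^*$. We shall take $z$ of the following form. On a compact interval, fix finitely many \emph{anchors} $\sigma_j\le\infty$, so large that $\norm{\bar x_{\sigma_j}-x^*}\le1$. Absolutely continuous weights $\theta_j(\tau)\ge0$ are called \emph{balanced} if
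\[
\sum_j\theta_j=1,\qquad\sum_j\theta_j\Big(1-\frac{\beta}{\beta_{\sigma_j}}\Big)=0 .
\]
For such weights put
\begin{equation}\label{eq:zr}
z=\sum_j\theta_j\bar x_{\sigma_j},\qquad
r=\norm[\Big]{\sum_j\theta_j\Big[\Big(1-\frac{\beta}{\beta_{\sigma_j}}\Big)G_{\sigma_j}+(\eps-\eps_{\sigma_j})Q_{\sigma_j}\Big]} .
\end{equation}

\begin{lemma}\label{lem:lyap}
For balanced weights, the function $y=\sqrt{1+\norm{x-z}^2}-1$ satisfies almost everywhere
\begin{equation}\label{eq:lyap}
y'\le-\frac\varrho2\,\eps y+C(r+r^2)+\norm{z'},
\end{equation}
where $C$ depends only on $\varrho$ and $\norm{x^*}$.
\end{lemma}
\begin{proof}
Average \eqref{eq:anchor} over the anchors. The terms $h(p)$ cancel because the weights are balanced. By convexity of the squared norm,
\[
\inner{\xi,p-z}\ge\eps\norm{p-z}^2-r(1+\norm p).
\]
We insert this into \eqref{eq:energy} and use
\[
\norm{p-z}^2+\varrho\norm{x-p}^2\ge\frac\varrho2e^2,\qquad
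r\norm p\le r(\norm z+e)+\varrho\norm{x-p}^2+\frac{r^2}{4\varrho}.
\]
The result is $\frac12(e^2)'\le-\frac\varrho2\eps e^2+r(1+\norm z+e)+r^2/(4\varrho)+\norm{z'}e$. Divide by $\sqrt{1+e^2}$ and note that $e^2/\sqrt{1+e^2}\ge y$.
\end{proof}

\subsection{Convergence of trajectories}
We first show that a late interval of bounded activity does almost no harm, however $\eps$ and $\beta$ vary on it.

\begin{lemma}\label{lem:cell}
Suppose that $\bar x_\tau\to x^*$, and let $Y=\sqrt{1+\norm{x-x^*}^2}-1$. Uniformly over intervals with $\act(a,b)\le1$ and $\int_a^b\eps\le1$,
\begin{equation}\label{eq:cell}
Y(b)-Y(a)+\frac\varrho2\int_a^b\eps Y\le o(1)\qquad\text{as }a\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
For large $a$ choose $a_0<a$ with $\beta_{a_0}=\beta_a/2$. Then $a_0\to\infty$ as $a\to\infty$. Write $\omega=\omega(a_0)$ and $K=\omega^{-1/2}$. We may assume $\omega\le1/4$, so that $K\eps\le1/2$ on $[a,b]$.

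(i) \emph{Four subintervals.} Put $\varphi_-=\beta/\beta_a-1$, $\varphi_+=1-\beta/\beta_b$ and $\varphi=\min\{\varphi_-,\varphi_+\}$. Then $0\le\varphi<1$ and $\int_a^b\varphi\le1$. Choose $c\in[a,b]$ with $\varphi_-(c)=\varphi_+(c)$. Thus $\varphi=\varphi_-$ on $[a,c]$ and $\varphi=\varphi_+$ on $[c,b]$. Let $a_1$ be the last point of $[a,c]$, and $b_1$ the first point of $[c,b]$, at which $\varphi\le K\eps$. These exist because $\varphi(a)=\varphi(b)=0$.

On each nondegenerate subinterval below we define preliminary weights with sum $1$. By \emph{interpolating $\eps$} we mean that the anchors are the two endpoints and $\sum_j\theta_j\eps_{\sigma_j}=\eps$. If $\eps$ is constant, all weight goes to the right endpoint. In either case $\sum_j\theta_j|\eps-\eps_{\sigma_j}|\le2\eps$.
\begin{itemize}
\item On $[a,a_1]$ we interpolate $\eps$. Both anchors satisfy $|1-\beta/\beta_{\sigma_j}|\le\varphi(a_1)\le K\eps$.
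\item On $[a_1,c]$ we use the single anchor $a_1$. Here $|1-\beta/\beta_{a_1}|\le\varphi$ and $|\eps-\eps_{a_1}|\le\eps_{a_1}=\varphi(a_1)/K\le\varphi/K$.
\item On $[c,b_1]$ we use the single anchor $b$. Here $1-\beta/\beta_b=\varphi$ and $|\eps-\eps_b|\le\eps\le\varphi/K$.
\item On $[b_1,b]$ we interpolate $\eps$. The weight of $b_1$ is at most $\eps/\eps_{b_1}$, and $0\le\beta/\beta_{b_1}-1\le\varphi(b_1)/(1-\varphi(b_1))\le2K\eps_{b_1}$. For the other anchor, $1-\beta/\beta_b=\varphi$.
\end{itemize}
In all cases $|1-\beta/\beta_{\sigma_j}|\le1$, and
\begin{equation}\label{eq:spread}
\sum_j\theta_j\Big|1-\frac{\beta}{\beta_{\sigma_j}}\Big|\le\varphi+2K\eps,\qquad
\sum_j\theta_j|\eps-\eps_{\sigma_j}|\le2\eps+\frac\varphi K,\qquad
\Big|\sum_j\theta_j(\eps-\eps_{\sigma_j})\Big|\le\frac\varphi K .
\end{equation}

(ii) \emph{Balancing.} Let $d=\sum_j\theta_j(1-\beta/\beta_{\sigma_j})$, so that $|d|\le\varphi+2K\eps$. Add the anchor $\infty$ with weight $d^-$, and the anchor $a_0$ with weight $d^+/(\beta/\beta_{a_0}-1)\le d^+$. Then divide all weights by their sum, which is at least $1$. The new weights are balanced. The three bounds in \eqref{eq:spread} increase by at most $|d|$, $\omega|d|$ and $\omega|d|$.

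In \eqref{eq:zr} we may now replace $G_{\sigma_j}$ by $G_{\sigma_j}-G_\infty$. Writing also $Q_{\sigma_j}=Q_\infty+(Q_{\sigma_j}-Q_\infty)$, we obtain
\[
r\le C\Big(\omega(\varphi+2K\eps)+\omega\eps+\frac{\varphi}{K}\Big)\le C\sqrt\omega\,(\varphi+\eps).
\]
Hence $\int_a^b(r+r^2)\le C\sqrt\omega$.

(iii) \emph{Integration.} On each subinterval, the preliminary weights, the corresponding functions $1-\beta/\beta_{\sigma_j}$, and $1/(\beta/\beta_{a_0}-1)$ are monotone with values in $[-1,1]$. The final weights arise from them by a fixed number of sums, products, positive parts, and a division by a quantity at least $1$. Their total variation is therefore bounded by an absolute constant. Since $z-x^*=\sum_j\theta_j(\bar x_{\sigma_j}-x^*)$, we get $\int\norm{z'}\le C\omega$ and $|y-Y|\le\norm{z-x^*}\le\omega$. Integrating \eqref{eq:lyap} over the four subintervals and adding gives \eqref{eq:cell} with right-hand side $C\sqrt\omega$.
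\end{proof}

\begin{theorem}\label{th:safe}
A schedule is safe if and only if it satisfies (S). More precisely:
\begin{itemize}
\item[(a)] If (S) holds and $\bar x_\tau\to x^*$, then every trajectory of \eqref{eq:dyn} converges to $x^*$.
\item[(b)] If (S) fails, there is a problem on $\ell^2$ with $h=0$, constant $\opD$, and $\opB$ the gradient of a convex function, whose central path converges to the least norm solution of \eqref{eq:P}, while the trajectory starting at $0$ is unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Section \ref{sec:ex}. By Fact \ref{fact:act}, every half-line contains infinitely many disjoint intervals of activity greater than $1$. Hence (S) forces $\int_0^\infty\eps=\infty$. Define $s_k$ by $\int_0^{s_k}\eps=k$. By (S) and Lemma \ref{lem:cell}, there are positive $\gamma_k\to0$ such that
\[
Y(b)-Y(a)+\frac\varrho2\int_a^b\eps Y\le\gamma_k\qquad\text{whenever }s_k\le a\le b\le s_{k+1}.
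\]
In particular, $Y(s_{k+1})-\gamma_k\le Y\le Y(s_k)+\gamma_k$ on $[s_k,s_{k+1}]$. Using the lower bound in the integral over the whole interval yields
\[
(1+\varrho/2)\,Y(s_{k+1})\le Y(s_k)+2\gamma_k .
\]
Thus $Y(s_k)\to0$, and the upper bound gives $Y\to0$.
\end{proof}

We now apply the criterion to concrete schedules.

\begin{remark}[Slow growth]\label{rem:slow}
A schedule with $\dot\beta/\beta=O(\lambda\eps^2)$ is safe. Indeed, this means $\beta'/\beta\le C\eps^2$. If $\int_a^b\eps\le1$, then $1-\beta_\tau/\beta_b\le C\int_\tau^b\eps^2\le C\eps_\tau$ on $[a,b]$. Hence $\act(a,b)\le C$, and (S) follows from Fact \ref{fact:act}(i) and superadditivity. \close
\end{remark}

\begin{remark}[Powers]
In the original time, let $\eps=(1+t)^{-r}$, $\beta=(1+t)^q$ and $\lambda=\lambda_0(1+t)^{-s}$, where $r>0$, $0<q\le s<1$ and $\lambda_0$ is small. This schedule is safe if and only if $2r+s\le1$. Sufficiency follows from Remark \ref{rem:slow}. Conversely, let $2r+s>1$. As $t\to\infty$, the activity of $[t,t+Kt^{(1+s)/2}]$ tends to $\lambda_0qK^2/4$, which exceeds $1$ for large $K$. The integral of $\lambda\eps$ over this interval is $O(t^{(1-s)/2-r})$ and tends to zero. So (S) fails by Fact \ref{fact:act}(ii). \close
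\end{remark}

\begin{remark}[Staircases]
Suppose that $\beta$ increases only on ramps of $\tau$-length at most $1$, and that $\int\eps\ge1$ between consecutive ramps. An interval with $\int\eps\le1$ meets at most two ramps. Each ramp has activity at most $1$ and each plateau has activity $0$. Hence (S) holds with $N=5$, whatever the heights of the steps. Every nonintegrable $\eps$ therefore admits safe penalties that exceed any prescribed continuous function of $\tau$. \close
\end{remark}

\subsection{Convergence in the mean}
For $\beta_\tau=e^\tau$, an interval of length $\ell\ge4$ has activity at least $(\ell-2)/2\ge\ell/4$. This penalty violates (S) for every vanishing $\eps$. So no choice of $\eps$ makes all penalties safe, and we turn to a weaker conclusion.

Let $\eps$ be given as a function of $\tau$. Call it \emph{robust} for a class of problems if, for every problem of the class, every strictly increasing $\beta$ and every $\lambda$ satisfying Assumption \ref{ass:schedule}, all trajectories obey
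\[
\bar x_\tau\to x^*\quad\Longrightarrow\quad\frac1T\int_0^T\norm{x(\tau)-x^*}\,d\tau\to0 .
\]

\begin{theorem}\label{th:mean}
The function $\eps$ is robust
\begin{itemize}
\item[(a)] for the problems in which $\opD$ is the gradient of a convex function if and only if $\liminf_{\tau\to\infty}\eps_\tau\sqrt\tau>0$;
\item[(b)] for all problems if and only if $\liminf_{\tau\to\infty}\eps_\tau\log\tau>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Necessity is proved in Section \ref{sec:ex}. For sufficiency, assume $\bar x_\tau\to x^*$. Only large times matter. We use the anchors $\sigma_j=j^2$, and in this proof an integer subscript $j$ refers to the time $\sigma_j$.

(i) \emph{The weights.} For $\tau\in(\sigma_k,\sigma_{k+1})$ and an integer $m\ge1$, put
\[
\theta_j=\frac1Z\cdot\frac{1}{(j-k-\frac12)(1-\beta/\beta_j)},\qquad k-m<j\le k+m,
\]
where $Z=Z(\tau)$ makes the sum equal to $1$. These weights are positive. They are balanced because the numbers $1/(j-k-\frac12)$ sum to zero. At each endpoint of the interval, all weight moves to the anchor at that endpoint.

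Each $\theta_j$ is a rational function of $\beta$ of degree less than $2m$, with values in $[0,1]$. Unless it is constant, it takes each value fewer than $2m$ times, so its variation is at most $2m$. Below we choose $m=o(k)$. The pieces then form one locally absolutely continuous curve $z$ with $z(\tau)\to x^*$, and on $[\sigma_k,\sigma_{k+1}]$ we have
\begin{equation}\label{eq:stencil}
\int\norm{z'}=o(m^2),\qquad r\le\frac{\norm{H_k}}{Z}+C(\eps_{k-m+1}-\eps_{k+m}),\qquad
H_k:=\sum_{j=k-m+1}^{k+m}\frac{G_j-G_\infty}{j-k-\frac12}.
\end{equation}

(ii) \emph{A reduction.} It suffices to bring \eqref{eq:lyap} into the form
\begin{equation}\label{eq:reduce}
y'\le-\frac\varrho2\eps y+o(\eps)+R,\qquad R\ge0,\qquad\int^TR=o(T\eps_T).
\end{equation}
Indeed, fix $\gamma>0$. At large times $((y-\gamma)^+)'\le-\frac\varrho2\eps(y-\gamma)^++R$, so
\[
\frac\varrho2\eps_T\int^T(y-\gamma)^+\le O(1)+o(T\eps_T).
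\]
In both cases of the theorem $T\eps_T\to\infty$. As $\gamma$ is arbitrary, the mean of $y$ tends to zero. The conclusion follows from $\norm{x-z}\le y+\sqrt{2y}$ and the Cauchy--Schwarz inequality.

(iii) \emph{Monotone $\opD$.} For $2^n\le k<2^{n+1}$ take $m=\lceil2^{n/4}\rceil$. The anchors with $j>k$ alone give $Z\ge\sum_{i=1}^m1/i\ge\log m\ge n/6$. The sequence $H_k$ is a convolution whose Fourier multiplier has modulus
\[
\Big|\,4\sum_{i=1}^m\frac{\sin((2i-1)\zeta/2)}{2i-1}\Big| .
\]
These are partial Fourier sums of a square wave, and they are bounded uniformly in $m$ and $\zeta$. Apply Parseval's identity to the sequence $G_j-G_\infty$, cut off to $2^n-m<j<2^{n+1}+m$. Together with the Cauchy--Schwarz inequality, this gives
\[
\sum_{2^n\le k<2^{n+1}}\big(\norm{H_k}+\norm{H_k}^2\big)=o(2^n).
\]
Over the same range, $\sum_k(\eps_{k-m+1}-\eps_{k+m})=O(m)$, and each interval $[\sigma_k,\sigma_{k+1}]$ has length $O(2^n)$. By \eqref{eq:stencil}, the function $R=C(r+r^2)+\norm{z'}$ satisfies
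\[
\int_{4^n}^{4^{n+1}}R=o(4^n/n)+O(2^nm^2)=o(4^n/n).
\]
Hence $\int^TR=o(T/\log T)$. This is \eqref{eq:reduce} under the condition in (b).

(iv) \emph{Gradient $\opD$.} Let $\opD=\nabla f$. Replacing $(h,\opD)$ by $(h+f,0)$ does not change $\Phi_\tau$. We may therefore define $G_\sigma$ and $L_\sigma$ from the latter pair, and Lemma \ref{lem:lyap} remains valid.

Let $\beta_\tau\ge2\beta_\sigma$. Inequality \eqref{eq:anchor} with $p=\bar x_\tau$ and $\xi=0$ gives $L_\sigma(\bar x_\tau)\ge-C(\eps_\sigma-\eps_\tau)$. Also $2\inner{\bar x_\sigma,\bar x_\tau-\bar x_\sigma}\le\norm{\bar x_\tau}^2-\norm{\bar x_\sigma}^2$. Thus, for a large constant $C_0$, the convergent function
\[
E_\sigma:=(h+f)(\bar x_\sigma)+\frac{\eps_\sigma}2\norm{\bar x_\sigma}^2-C_0\eps_\sigma
\]
satisfies $E_\tau\ge E_\sigma$ whenever $\beta_\tau\ge2\beta_\sigma$.

Put $b=\log_2\beta$ and $\underline E(s)=\inf\{E_\tau:b_\tau\ge s\}$. The function $\underline E$ is nondecreasing and bounded for large $s$, and $\underline E(b_\tau)\le E_\tau\le\underline E(b_\tau+1)$. Hence
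\[
|E_{k+1}-E_k|\le\underline E(b_{k+1}+1)-\underline E(b_k).
\]
Let $\Lambda_k=\min\{1,b_{k+1}-b_k\}$. For each $s$, the sum of the $\Lambda_k$ with $s\in[b_k,b_{k+1}+1]$ is at most $3$, because all but two of the corresponding intervals $[b_k,b_{k+1}]$ lie in $[s-1,s]$. It follows that $\sum_k\Lambda_k|E_{k+1}-E_k|<\infty$.

Now take $m=1$. Then $H_k=2(G_{k+1}-G_k)$ and $2/Z\le1-\beta_k/\beta_{k+1}\le\Lambda_k$. Moreover $G_\sigma=(0,-E_\sigma)+\eps_\sigma\tilde Q_\sigma$ with a convergent $\tilde Q_\sigma$. By \eqref{eq:stencil}, on $[\sigma_k,\sigma_{k+1}]$,
\[
r\le r_k+o(\eps),\qquad r_k:=\Lambda_k|E_{k+1}-E_k|+C(\eps_k-\eps_{k+1}).
\]
In particular $r^2\le r$ at large times. The $r_k$ are summable, so Kronecker's lemma gives $\sum_{k\le\sqrt T}(2k+1)r_k=o(\sqrt T)$. Also $\int^T\norm{z'}=o(\sqrt T)$ by \eqref{eq:stencil}. This is \eqref{eq:reduce} under the condition in (a).
\end{proof}

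\begin{remark}
The sufficiency proofs use the dynamics only through \eqref{eq:energy}. They therefore also apply, with $p=x$, to strong solutions of $x'+\Phi_\tau(x)\ni0$. Furthermore, Theorem \ref{th:safe}(a) and the sufficiency in Theorem \ref{th:mean}(b) hold with any maximally monotone operator in place of $\partial h$, provided that $\beta_\sigma\opB(\bar x_\sigma)$ converges as well. In that case monotonicity gives \eqref{eq:anchor} with the affine function $L_\sigma(p)=-\beta_\sigma\inner{\opB(\bar x_\sigma),p-\bar x_\sigma}$, whose coefficients converge. \close
\end{remark}

\section{Examples of Divergence}\label{sec:ex}
All examples have $h=0$, so the dynamics read $x'=-V_\tau(p)$ with $p=x-\lambda V_\tau(x)$. They are orthogonal sums of finite-dimensional blocks, on which both the path and the dynamics decouple. To \emph{scale} a block by $s>0$ means to replace $\opD$ and $\opB$ by $s\opD(\cdot/s)$ and $s\opB(\cdot/s)$. This preserves the Lipschitz constants and multiplies paths and trajectories by $s$.

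\subsection{Linear objectives with convex penalties}
In the first example, the central path makes a short excursion in a new direction during each interval of large activity. The trajectory follows it outwards. Only the Tikhonov term brings the trajectory back, so the excursions accumulate.

\begin{proposition}\label{prop:convex}
There is a constant $C_1$, depending only on $\varrho$ and $\beta(0)$, with the following property. For each $n\ge2$, let a family of $M_n\ge16$ nonoverlapping intervals be given, each of activity at least $C_1M_n$. Let $k_n(\tau)$ be the number of intervals $[a,b]$ of this family with $b\le\tau$ and $\int_a^\tau\eps\le1/4$. Then there is a problem on $\ell^2$ with $h=0$, constant $\opD$, and $\opB$ the gradient of a convex function, such that the central path converges to the least norm solution and the trajectory starting at $0$ satisfies
\[
\norm{x(\tau)}\ge\frac{\sqrt{k_n(\tau)}}{4n}\qquad\text{for all }n\text{ and }\tau .
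\]
\end{proposition}
\begin{proof}
(i) \emph{One block.} Fix an interval $[a,b]$ and $\delta\in(0,1/4]$. Put
\[
\kappa=\delta\beta(0),\qquad \bar s=\tfrac12(1/\beta_a+1/\beta_b),\qquad\Delta=\tfrac12(1/\beta_a-1/\beta_b).
\]
Let $\phi:\R\to\R$ be the convex piecewise linear function with $\phi(0)=0$, breakpoints $-2\delta,0,2\delta$, and successive slopes $-1/\beta(0)$, $-1/\beta_a$, $-1/\beta_b$, $0$. Then $\phi(v)\ge-\bar sv+\Delta|v|$, with equality for $|v|\le2\delta$. On $\R^2$ define
\[
\psi(x)=\kappa\max\{\phi(x_1),\,-\bar sx_1+\Delta\delta(1-x_2)\},\qquad
\Psi(x)=\min_q\big\{\psi(q)+\tfrac12\norm{x-q}^2\big\}.
\]
We take $\opD\equiv c:=(\kappa,0)$ and $\opB=\nabla\Psi$, which is $1$-Lipschitz. The minimum is attained at $q=x-\nabla\Psi(x)$, and $\nabla\Psi(x)\in\partial\psi(q)$. Since $\kappa\Delta\le\delta$, it follows that $-\delta^2\le\partial_2\Psi\le0$.

(ii) \emph{Its central path.} Let $F^\circ=\inner{c,\cdot}+\beta\psi$ and $F=\inner{c,\cdot}+\beta\Psi$. Define
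\[
z^\circ(\tau)=(-2\delta,0)\ \text{ for }\tau\le a,\qquad z^\circ(\tau)=(0,1)\ \text{ for }a<\tau<b,\qquad z^\circ(\tau)=(2\delta,0)\ \text{ for }\tau\ge b .
\]
In each case $z_1^\circ$ minimizes $v+\beta\phi(v)$, and $\psi(z^\circ)=\kappa\phi(z_1^\circ)$. So $z^\circ$ minimizes $F^\circ$. Put $z=z^\circ-c/\beta$. For any $p$ and $q=p-\nabla\Psi(p)$, the definition of $\Psi$ gives $F(p)\ge F^\circ(q)-\norm c^2/(2\beta)$ and $F(z)\le F^\circ(z^\circ)-\norm c^2/(2\beta)$. Hence
\begin{equation}\label{eq:gap}
F(p)-F(z)\ge F^\circ(q)-F^\circ(z^\circ)\ge0 .
\end{equation}
Thus $z$ minimizes $F$. As $\bar x$ minimizes $F+\frac\eps2\norm\cdot^2$, we get $\norm{\bar x}\le\norm z$. Therefore $\norm{\bar x}\le2$ always, and $\norm{\bar x}\le3\delta$ outside $(a,b)$.

The set $\setC=\operatorname{argmin}\psi$ lies in $\{x_1\ge2\delta\}$ and contains $(2\delta,0)$. This point is thus the least norm element of $\setC$, and it solves \eqref{eq:P}. Since $\opB(\bar x)=-(c+\eps\bar x)/\beta\to0$ and $\limsup\norm{\bar x}\le2\delta$, the path converges to it.

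(iii) \emph{Its trajectory.} Let $x(0)=0$ and $e=\norm{x-z}$. Here $\xi=\nabla F(p)+\eps p$. We use \eqref{eq:energy}, convexity of $F$, and $\inner{p,p-z}\ge\frac12\norm{p-z}^2-2$. Away from the jumps of $z$, this gives
\begin{equation}\label{eq:block}
\tfrac12(e^2)'\le\eps\Big(2-\frac\varrho4e^2\Big)-\big(F(p)-F(z)\big)+\norm{z'}e .
\end{equation}
So $e'\le\norm{z'}$ whenever $e\ge\sqrt{8/\varrho}$. We have $e(0)\le1$ and $\int\norm{z'}\le\delta$, and the jump of $z$ at $a$ has norm at most $3/2$. Hence $e\le R_0:=\sqrt{8/\varrho}+2$ on $[0,b)$.

Put $C_1=5R_0^2/\beta(0)$, and assume $\act(a,b)\ge C_1\delta^{-2}$ and $\int_a^b\eps\le1/4$. We claim that $x_2>1/2$ somewhere in $[a,b]$. Whenever $x_2\le1/2$, we have
\[
p_2=(1-\lambda\eps)x_2-\lambda\beta\,\partial_2\Psi(x)\le\tfrac12+\delta^2,\qquad q_2\le p_2+\delta^2\le\tfrac34 .
\]
On $(a,b)$ we have $F^\circ(z^\circ)=0$ and
\[
F^\circ(q)\ge\kappa\beta\big(\Delta-|1/\beta-\bar s|\big)\max\{|q_1|,\delta(1-q_2)\}.
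\]
The factor $\beta(\Delta-|1/\beta-\bar s|)$ is exactly the integrand of $\act(a,b)$. If the claim were false, \eqref{eq:gap} and the integral of \eqref{eq:block} would give
\[
\tfrac14\kappa\delta\,\act(a,b)\le\tfrac12R_0^2+\tfrac12+\delta R_0\le R_0^2 .
\]
This contradicts the choice of $C_1$, and the claim follows.

Whenever $x_2\le1/2$, we also have $x_2'=-\eps p_2-\beta\,\partial_2\Psi(p)\ge-\eps$. Consequently $x_2(\tau)\ge1/4$ for all $\tau\ge b$ with $\int_a^\tau\eps\le1/4$.

(iv) \emph{The sum.} For each interval of family $n$, take this block with $\delta=M_n^{-1/2}$ and scale it by $1/n$. The vectors $c$ and the least norm solutions of the blocks are then square summable. Each block of $\opB$ is $1$-Lipschitz and vanishes at its solution. So the orthogonal sum satisfies Assumption \ref{ass:data}, and $\opB$ is the gradient of the sum of the scaled functions $\Psi-\min\Psi$.

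Any time lies in the interior of at most one interval of family $n$. This family therefore contributes at most $(4+9M_n\delta^2)/n^2=13/n^2$ to $\norm{\bar x}^2$. By dominated convergence the path converges to the least norm solution. The lower bound on $\norm{x(\tau)}$ follows from (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:safe}(b)]
Fix $n\ge2$. By Fact \ref{fact:act}(i) and superadditivity, some interval with $\int\eps\le1$ contains $4n^4$ consecutive intervals of activity at least $C_1n^4$. Divide them into four runs of $n^4$ intervals. Over one of these runs $\int\eps\le1/4$, and we take it as family $n$ in Proposition \ref{prop:convex}. At the end of this run $\norm x\ge n/4$.
\end{proof}

\begin{proof}[Necessity in Theorem \ref{th:mean}(a)]
Let $\liminf\eps_\tau\sqrt\tau=0$, and take $\beta_\tau=e^\tau$. Cut $[T,2T]$ into $M=\lfloor\sqrt{T/(4C_1)}\rfloor$ intervals of length $\ell=T/M=O(\sqrt T)$. For large $T$ each has activity at least $\ell/4\ge C_1M$. Given $n\ge2$, choose such a $T$ with $M\ge2n^4$ and $(n^4+1)\ell\eps_T\le1/4$, and use these intervals as family $n$. Then $k_n\ge n^4$ on $[3T/2,2T]$. The mean of $\norm x$ over $[0,2T]$ is therefore at least $n/16$.
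\end{proof}

\subsection{Affine operators with quadratic penalties}
The second example uses a $\mu$-strongly monotone affine operator whose solutions on nested subspaces stay bounded but make exponentially many unit jumps in $1/\mu$. These jumps will drive an oscillator. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:helix}
Let $N\ge8$ and $\mu=\frac12\tan\frac{\pi}{2\log N}$. There are a Euclidean space $\scrG$ with basis $v_1,\dots,v_N$, a skew operator $S$ on $\scrG$ with $\norm S\le1/2$, and $f\in\scrG$, such that:
\begin{itemize}
\item[(i)] $\norm{v_k}\le2$ for all $k$, and $\norm f\le4\mu$;
\item[(ii)] $\inner{(\mu+S)v_k-f,v_j}=0$ for $1\le j\le k\le N$;
\item[(iii)] every alternating sum of $2n$ consecutive vectors $v_k$ has norm at least $\sqrt{n/2}$.
\end{itemize}
\end{lemma}

The next proposition gives the necessity in Theorem \ref{th:mean}(b).

\begin{proposition}
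Let $\liminf\eps_\tau\log\tau=0$. There are a strictly increasing $\beta$ and a problem with $h=0$, affine $\opD$, and linear, self-adjoint, positive semidefinite $\opB$, with the following properties. The only solution of \eqref{eq:P} is $0$, and $\bar x_\tau\to0$. For every $\lambda$ satisfying Assumption \ref{ass:schedule}, every trajectory obeys $\limsup_{T\to\infty}\frac1T\int_0^T\norm x=\infty$.
\end{proposition}
\begin{proof}
Fix $R\ge1$ and an integer $n$ with $\frac2\pi\sqrt{n/2}\ge2R+4$. Let $T\to\infty$ along a sequence with $\eps_T\log T\to0$. Choose integers $N\to\infty$ such that $\ell=T/N$ satisfies $\ell/\log T\to\infty$ and $\ell\eps_T\to0$. With $\mu$ from Lemma \ref{lem:helix}, we then have $\mu\to0$ and $\mu\ell\to\infty$.

(i) \emph{One block.} Let $e_1,\dots,e_N$ be the Gram--Schmidt basis of $v_1,\dots,v_N$. For $M>1$ put $B_0e_j=M^{2j-2N}e_j$ and $b_k=M^{2k-1}$ for $0\le k<N$. Let $U_k$ solve $(\mu+S+b_kB_0)U_k=f$, so that $\norm{U_k}\le4$. As $M\to\infty$, the eigenvalue of $b_kB_0$ on $e_j$ tends to $0$ for $j\le N-k$, and to $\infty$ otherwise. Every cluster point of $U_k$ therefore lies in the span of $v_1,\dots,v_{N-k}$ and solves $(\mu+S)U=f$ projected onto that span. By Lemma \ref{lem:helix}(ii) and strong monotonicity, it equals $v_{N-k}$. Fix $M$ so that $\norm{U_k-v_{N-k}}\le1/\ell$ for all $k$.

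The block acts on pairs $X=(U,w)$, where $U\in\scrG$ and $w$ lies in the complexification of $\scrG$, regarded as a real space. Put
\[
\opD(X)=\Big((\mu+S)U-f+\frac{\operatorname{Re}w}{\ell},\ \frac{i\pi w-U}{\ell}\Big),\qquad \opB_0(X)=(B_0U,0).
\]
Apart from the term $\mu U$, the linear part of $\opD$ is skew. So $\opD$ is monotone, and it is $1$-Lipschitz for large $T$. For $\eps\ge0$ and $b>0$, a zero of $\opD+\eps\Id+b\opB_0$ satisfies
\[
\mu\norm U^2+b\inner{B_0U,U}\le\inner{f,U},\qquad w=U/(\eps\ell+i\pi).
\]
The same computation with $f=0$ shows that the linear part is injective. Hence this zero exists, has norm at most $5$, and tends to $0$ as $b\to\infty$, uniformly in $\eps$.

(ii) \emph{Resonance.} Let $b(\tau)=b_k$ on the cell $[T+k\ell,T+(k+1)\ell)$, and denote the index of the cell containing $\tau$ by $k(\tau)$. Consider first the flow
\begin{equation}\label{eq:flow}
X'=-(\opD+\eps\Id+b\opB_0)(X).
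\end{equation}
Let $I=[\sigma,\sigma']\subset[T,2T]$ have length $(2n+1)\ell$. We claim that, for large $T$,
\begin{equation}\label{eq:kick}
\norm{X(\sigma)}\le R\quad\Longrightarrow\quad\norm{X(\sigma')}\ge R+1 .
\end{equation}
We may assume $\ell\eps_T\le1$. On cell $k$, the distance from $X$ to the zero of $\opD+b_k\opB_0$ grows at rate at most $5\eps$. So $\norm X$ grows by at most $15$ per cell, and $\norm X\le R':=R+30(n+1)$ on $I$. The equation for $U$ then gives
\[
\norm{U-U_k}'\le-\mu\norm{U-U_k}+2R'/\ell
\]
on the part of cell $k$ inside $I$. Integration shows that $\frac1\ell\int\norm{U-U_k}\le(3R'+4)/(\mu\ell)=o(1)$ over this part.

The function $e^{i\pi(\tau-T)/\ell}w$ has derivative $e^{i\pi(\tau-T)/\ell}(U/\ell-\eps w)$. Therefore
\[
\norm{w(\sigma)}+\norm{w(\sigma')}\ge\norm[\Big]{\frac1\ell\int_Ie^{i\pi(\tau-T)/\ell}\,v_{N-k(\tau)}\,d\tau}-o(1),
\]
uniformly in $\sigma$ and $X(\sigma)$. A full cell contributes $\frac{2i}\pi(-1)^kv_{N-k}$ to the expression inside the norm. The interval $I$ contains $2n$ consecutive full cells, and the rest contributes at most $2$ in norm. By Lemma \ref{lem:helix}(iii), the right-hand side is at least $2R+2-o(1)$. This proves \eqref{eq:kick}.

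(iii) \emph{Passage to \eqref{eq:dyn}.} Fix such a $T$ with $(2n+1)\ell\le T/3$. Approximate $b$ in $L^1([T,2T])$ by a $C^1$ function $\tilde b$ with positive derivative and values in $[b_0/2,2b_{N-1}]$. For $\Gamma\ge1$, put $\opB=\opB_0/\Gamma$ and $\beta=\Gamma\tilde b$ on $[T,2T]$. Then $V_\tau=\opD+\eps\Id+\tilde b\opB_0$ does not depend on $\Gamma$, while Assumption \ref{ass:schedule} forces $\lambda\le2/(\Gamma b_0)$.

Take $\tilde b$ close enough to $b$, and $\Gamma$ large enough. By Gronwall's inequality, solutions of $X'=-V_\tau(X-\lambda V_\tau(X))$ and of \eqref{eq:flow} that start at the same time $\sigma$ from the same point of norm at most $R$ stay within distance $1$ on $I$. Every trajectory of the block then satisfies $\norm{X(\sigma)}+\norm{X(\sigma')}\ge R$ for all $I$. Integrating over $\sigma$ gives
\begin{equation}\label{eq:mass}
\int_T^{2T}\norm X\ge RT/3 .
\end{equation}

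(iv) \emph{The sum.} Carry out this construction successively for $R=m^2$, $m=1,2,\dots$, with times $T_{m+1}>2T_m$. Choose the factors $\Gamma_m$ so large that the pieces of $\beta$ extend to a strictly increasing, unbounded $C^1$ function. Scale block $m$ by $1/m$ and form the orthogonal sum. The constant terms of $\opD$ are square summable, so Assumption \ref{ass:data} holds.

The set $\setC$ is the subspace on which all components $U$ vanish, and \eqref{eq:P} forces all components $w$ to vanish as well. Block $m$ of the central path has norm at most $5/m$ and tends to zero. Hence $\bar x_\tau\to0$. By \eqref{eq:mass}, the mean of $\norm x$ over $[0,2T_m]$ is at least $m/6$.
\end{proof}

\section*{APPENDIX}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
The vectors $Q_\sigma$ and $g_\sigma$ converge, so it remains to show that $h(\bar x_\sigma)$ has a finite limit. Pick $v\in\setC\cap\dom h$. By \eqref{eq:sub} and monotonicity of $\opB$,
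\[
L_\sigma(v)\ge\beta_\sigma\inner{\opB(v)-\opB(\bar x_\sigma),v-\bar x_\sigma}\ge0 .
\]
Hence $\limsup h(\bar x_\sigma)<\infty$. Lower semicontinuity gives $\liminf h(\bar x_\sigma)>-\infty$.

Next, apply \eqref{eq:anchor} with $p=\bar x_\tau$ and $\xi=0$. Divide by $\beta_\tau/\beta_\sigma-1$ and let $\tau\to\infty$ with $\sigma$ fixed. We obtain $\liminf_\tau L_\sigma(\bar x_\tau)\ge0$, that is,
\[
\liminf_{\tau\to\infty}h(\bar x_\tau)\ge h(\bar x_\sigma)-\inner{g_\sigma,x^*-\bar x_\sigma}.
\]
Taking the upper limit in $\sigma$ shows that $h(\bar x_\sigma)$ converges. The last assertion follows by letting $\sigma\to\infty$ in \eqref{eq:anchor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:helix}]
Put $\alpha=1/\log N\le1/2$ and $\nu=2\mu=\tan(\pi\alpha/2)$. We use the classical formula
\[
\int_0^\infty(1-e^{is\zeta})\,\zeta^{-1-\alpha}\,d\zeta=c_\alpha|s|^\alpha(1-i\nu\operatorname{sign}s),\qquad
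c_\alpha=\frac{\Gamma(1-\alpha)}{\alpha}\cos\frac{\pi\alpha}2 .
\]
In $L^2((0,\infty);\mathbb C)$ define $v_k(\zeta)=(2c_\alpha)^{-1/2}(e^{ik\zeta}-1)\zeta^{-(1+\alpha)/2}$ for $0\le k\le N$. Then $v_0=0$, and $v_1,\dots,v_N$ are linearly independent. For $j\le k$ the formula gives
\[
2\int_0^\infty v_k\overline{v_j}=(1-i\nu)\big(k^\alpha-(k-j)^\alpha\big)+(1+i\nu)j^\alpha .
\]
For the real inner product $\inner{u,v}=\operatorname{Re}\int u\bar v$, it follows that
\begin{equation}\label{eq:helix}
\norm{v_k-v_j}^2=(k-j)^\alpha,\qquad\inner{(\nu-i)v_k,v_j}=\nu j^\alpha\qquad(j\le k).
\end{equation}
In particular $\norm{v_k}^2\le N^\alpha<4$. Let $\scrG$ be the real span of the $v_k$, and let $Sv$ be the orthogonal projection of $-iv/2$ onto $\scrG$. Then $S$ is skew, $\norm S\le1/2$, and $\inner{(\mu+S)v_k,v_j}=\mu j^\alpha$ for $j\le k$.

Let $u$ be the center of the smallest ball containing $v_0,\dots,v_N$. It is a convex combination $\sum_k\theta_kv_k$ of points on the boundary of this ball. By \eqref{eq:helix}, $\norm{v_j-u}^2=\chi(j)-\mathrm{const}$, where $\chi(s)=\sum_k\theta_k|s-k|^\alpha$. The function $\chi$ takes a common value on the support of $\theta$. It is concave between consecutive points of the support and increases away from their convex hull. So it is nowhere smaller than that value, and all the $v_j$ lie on the boundary. Comparing with $v_0=0$ gives $2\inner{u,v_j}=j^\alpha$. Since $\norm u\le2$, the vector $f=2\mu u$ satisfies (i) and (ii).

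Finally, the increments $d_j=v_j-v_{j-1}$ are unit vectors, and
\[
\inner{d_j,d_{j+l}}=\tfrac12\big((l+1)^\alpha+(l-1)^\alpha-2l^\alpha\big)\le0\qquad(l\ge1).
\]
The sum of these numbers over all $l\ge2$ is $-\frac12(2^\alpha-1)$. Up to sign, an alternating sum as in (iii) is a sum of $n$ increments whose indices differ by at least $2$. Its squared norm is therefore at least $n(2-2^\alpha)\ge n/2$.
\end{proof}

\end{document}
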